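\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\ed}{\stackrel{d}{=}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}
\title{\bf\large ARCHIMEDES, GAUSS, AND A SINGLE PROJECTION}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\X$ have $n$ i.i.d.\ nonzero coordinates, and suppose that one coordinate of $\X/\|\X\|$ is distributed as for a uniform point on the sphere. For every sufficiently large $n$, we show that $\X$ is Gaussian, without moment or smoothness assumptions. For every $n\geq3$, including the three dimensional case of Archimedes, the same holds among distributions sufficiently close to a centered Gaussian. Both statements fail for $n=2$. They follow from corresponding characterizations of the gamma distribution by a single beta distributed ratio.
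\end{abstract}

\section{Characterizing the Gaussian distribution by one projection}

Archimedes found that the area of a sphere between two parallel planes which cut it depends only on the distance between the planes. Thus the height $V$ of a uniform point on the unit sphere in $\mathbb{R}^3$ is uniform on $(-1,1)$. Pitman and Ross combined this fact with the Herschel--Maxwell theorem to arrive at the following characterization.

\begin{proposition}[{\cite[Proposition 1.3]{PR}}]\label{pr}
Let $\X=(X_1,X_2,X_3)$ have i.i.d.\ coordinates and be independent of $V$. Then $X_1\ed V\|\X\|$ exactly when $X_1$ is centered Gaussian.
\end{proposition}

What Archimedes' theorem says directly about a Gaussian vector is the other identity,
\[
X_1/\|\X\|\ed V .
\]
One cannot move the norm from one side to the other without knowing that it is independent of $X_1/\|\X\|$. In this article we ask whether this second identity, or its analog in some other dimension, characterizes the Gaussian distribution. Our answer is Theorem \ref{main}. In Section \ref{bg} we deduce it from a statement about gamma variables, which is proved in Section \ref{pf}.

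The closest earlier result assumes that the whole distribution of the direction is known. We quote it from Letac \cite{Le}; see Kotlarski \cite{Ko} for earlier versions for normal and gamma variables.

\begin{proposition}[\cite{Le}]\label{letac}
Let $n\geq3$, and let $\X=(X_1,\dots,X_n)$ have independent coordinates without atoms at zero. If $\X/\|\X\|$ is uniform on the sphere, then $\X$ is Gaussian.
\end{proposition}

When only one coordinate of the direction is given, the classical results are negative. For $n=2$ the hypothesis on that coordinate holds for any symmetric distribution such that $X_1/X_2$ is standard Cauchy, and there are many non-Gaussian examples \cite{Ko,La,Ma}. We know of no earlier positive result for general distributions in any single dimension.

Write $V_n$ for the first coordinate of a uniform point on the unit sphere in $\mathbb{R}^n$, and $\Phi$ for the standard normal distribution function.

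\begin{theorem}\label{main}
There are an integer $n_0$ and numbers $\delta_3,\delta_4,\ldots>0$ with the following property. Let $n\geq3$, and let $\X=(X_1,\dots,X_n)$ have i.i.d.\ coordinates with $\Prob(X_1=0)=0$. Assume either that $n\geq n_0$, or that
\[
\sup_x|\Prob(cX_1\leq x)-\Phi(x)|<\delta_n\quad\text{for some }c>0.
\]
Then the following are equivalent:
\begin{enumerate}
\item $X_1$ is centered Gaussian.
\item $\X/\|\X\|$ is uniform on the sphere.
\item $X_1/\|\X\|\ed V_n$.
\end{enumerate}
\end{theorem}

Our proof gives no numerical value of $n_0$, and for $3\leq n<n_0$ it does not exclude examples far from the Gaussian. In dimension three we can remove that restriction by adding the longitude, without assuming that it is independent of the height.

\begin{proposition}\label{long}
Let $X_1,X_2,X_3$ be i.i.d.\ with $\Prob(X_1=0)=0$. If $X_1/\|\X\|$ is uniform on $(-1,1)$ and the polar angle of $(X_2,X_3)$ is uniform on $(0,2\pi)$, then $X_1$ is centered Gaussian.
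\end{proposition}

\section{Beta-gamma algebra}\label{bg}

Let $G_a$ and $B_{a,b}$ denote standard gamma and beta variables. Gamma variables appearing in the same ratio are independent, so that $G_a/(G_a+G_b)\ed B_{a,b}$. We study the converse of this identity when the second summand is a convolution power of the first.

\begin{theorem}\label{gamma}
Let $a>0$, $m>1$ and $b=ma$. Let $Y$ and $T$ be independent positive random variables with Laplace transforms $\phi$ and $\phi^m$, and suppose that
\begin{equation}\label{hyp}
Y/(Y+T)\ed B_{a,b}.
\end{equation}
Then $Y\ed cG_a$ for some $c>0$ in each of the following cases:
\begin{enumerate}
\item[(I)] $m\geq m_0(a)$, where $m_0(a)<\infty$ depends only on $a$.
\item[(II)] The distribution of $Y$ lies in a certain weak neighborhood of that of $G_a$, which depends only on $a$ and $m$.
\end{enumerate}
\end{theorem}

In contrast to Lukacs' theorem \cite{Lu}, the ratio is not assumed to be independent of the sum. Condition \eqref{hyp} says that $Y/T\ed G_a/G_b$. Hence, for $-a<\Re s<b$, both $\E Y^s$ and $\E T^{-s}$ are finite and nonzero, and
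\begin{equation}\label{Q}
Q(s):=\frac{\E T^{-s}}{\E G_b^{-s}}=\frac{\E G_a^s}{\E Y^s}
\end{equation}
is analytic and has no zeros in that strip.

\begin{proof}[Proof of Theorem \ref{main}]
Only the implication from Item 3 to Item 1 needs proof. Rescale so that $c=1$, and apply Theorem \ref{gamma} with $a=1/2$, $m=n-1$, $Y=X_1^2/2$ and $T=(X_2^2+\dots+X_n^2)/2$. It shows that $|X_1|$ is distributed as the modulus of a centered Gaussian variable. Since $X_1/\sqrt T$ is symmetric,
\[
\E[\operatorname{sgn}(X_1)Y^{i\tau}]\;\E T^{-i\tau}=0,\qquad \tau\in\mathbb{R}.
\]
The second factor never vanishes, so $X_1$ is symmetric by uniqueness of Fourier transforms.
\end{proof}

\begin{proof}[Proof of Proposition \ref{long}]
Use the same notation, with $m=2$. As above, $X_1$ is symmetric. The assumption on the angle gives $Y_1/Y_2\ed G_{1/2}/G'_{1/2}$ for independent copies $Y_1,Y_2$ of $Y$, so $Q(s)Q(-s)=1$ for imaginary $s$. By \eqref{Q}, $\E Y^s/\E G_{1/2}^s=\E T^s/\E G_1^s$. That is,
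\[
Y\ed B_{1/2,1/2}(Y_1+Y_2),
\]
with independent variables on the right. This is an instance of the equation in \cite[Conjecture 3.1]{PR}.

Durrett and Liggett \cite{DL} showed that, for bounded positive weights with $\E\sum W_i=1$ and $\E\sum W_i\log W_i<0$, the equation $Y\ed\sum_{i=1}^2 W_iY_i$ has only one nonzero, non-negative solution up to scale. This applies to $W_1=W_2=B_{1/2,1/2}$, for which $G_{1/2}$ is a solution.
\end{proof}

\begin{remark}
Even the local statement is false for $m=1$, by a Mellin transform construction of the classical kind \cite{Ko,Ma}. For $p>a$, let $Y$ be the product of $e^{G_1/p}$ and an independent variable which is distributed as $G_{a+1}$ with probability $a/p$ and as $G_a$ otherwise. Then
\[
\E Y^s=\frac{p+s}{p-s}\,\E G_a^s .
\]
So \eqref{hyp} holds with $T\ed Y$, and $Y$ converges in distribution to $G_a$ as $p\to\infty$. Taking $a=1/2$ and attaching a random sign to $\sqrt{2Y}$ shows that there is no $\delta_2$ in Theorem \ref{main}.
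\end{remark}

\subsection{Exponential distribution}

In a Poisson process, the first $n-1$ arrival times divided by the $n$th are distributed as uniform order statistics. Theorem \ref{gamma} with $a=1$ shows that the first of these ratios, at a single large $n$, identifies the Poisson process among renewal processes.

\begin{corollary}
Fix $n\geq m_0(1)+1$ with $n\geq 3$, and let $S_1,S_2,\dots$ be the partial sums of positive i.i.d.\ variables. The following are equivalent:
\begin{enumerate}
\item $S_1$ has an exponential distribution.
\item $S_1/S_n$ is distributed as the minimum of $n-1$ independent uniform variables on $(0,1)$.
\end{enumerate}
\end{corollary}

Similarly, since $m$ need not be an integer, a subordinator $(S_t)$ with $S_1/S_t\ed B_{1,t-1}$ for one $t>\max(2,m_0(1)+1)$ is a multiple of the standard gamma process.

\section{Proof of Theorem \ref{gamma} and discussion}\label{pf}

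We measure the distance from $Y$ to $G_a$ by a quantity $\eps^2$, which is positive because $\phi^m$ is an increasing function of $\phi$. Parseval's formula and \eqref{Q} turn $\eps^2$ into a contour integral, and we show that this integral is smaller than $\eps^2$. The difficulty is that the integrand contains $1/Q$, which may be very large far from the real axis. Lemmas \ref{right} and \ref{high} deal with that part of the contour.

\subsection{An identity for the distance}

Suppose that the theorem is false. Then there is a sequence of solutions $(m,Y,T)$ of \eqref{hyp}, with $a$ fixed and no $Y$ distributed as a multiple of $G_a$, such that either
\[
\text{(I)}\ \ m\to\infty,\qquad\text{or}\qquad \text{(II)}\ \ m\text{ is fixed and }Y\Rightarrow G_a .
\]
We suppress the index, and assertions are meant to hold sufficiently far along the sequence. Constants $C$ do not depend on the index. Put $N=b+1$. We write $f\lesssim g$ for $f\leq e^{CN}g$, and $f\approx g$ if also $g\lesssim f$. Stirling's formula and the reflection formula give
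\begin{equation}\label{stir}
|\Gamma(x+i\tau)|\approx(N+|\tau|)^{x-1/2}e^{-\pi|\tau|/2},\qquad |x|\leq CN,
\end{equation}
at any fixed positive distance from the poles. The lower bound also holds near the poles. Throughout, $s=x+i\tau$.

Set
\[
\phi_0(\lambda)=(1+\lambda)^{-a},\qquad u=\phi-\phi_0,\qquad v=\phi^m-\phi_0^m,\qquad w=(b-a)/2 .
\]
We may multiply $Y$ and $T$ by a common constant. In case (I), arrange that $\E Y=a$, and let $x_0\in\mathbb{Z}+\frac12$ be nearest to $w/2$. In case (II), let $x_0\in(0,w)$ be a fixed non-integer, and arrange that
\begin{equation}\label{norm}
\int_0^\infty u(\lambda)(1+\lambda)^{-b-1}d\lambda=0 .
\end{equation}
This integral is continuous and strictly monotone in the scale factor. So the required factor exists and tends to one, and we still have $Y\Rightarrow G_a$. In both cases $x_0/N$ and $(w-x_0)/N$ are bounded away from zero. Put $r=x_0/2$ and $x_1=b-r/2$.

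\begin{lemma}\label{apriori}
In both cases, $\phi^m\leq C\phi_0^m$, $\E Y^x\lesssim N^x$ for $0\leq x\leq x_1$, and $Y\Rightarrow G_a$.
\end{lemma}

\begin{proof}
By \eqref{hyp}, $\E\phi(\lambda/T)=\E\phi_0(\lambda/G_b)$. In case (II) this gives $\Prob(T\geq1)\phi(\lambda)\leq\lambda^{-a}\E G_b^a$, and also $\E T^{-x}\geq\Prob(T\leq1)$. Both bounds follow, using $T\Rightarrow G_b$ and \eqref{Q}.

In case (I), $\E T=b$ and $Q(1)=1$, so $\E T^{-1}=1/(b-1)$. The function $\phi$ is convex and $y\mapsto\phi_0(\lambda y^{-1/a})$ is concave. Two applications of Jensen's inequality give
\[
\phi\Big(\frac{\lambda}{b-1}\Big)\leq\E\phi_0(\lambda/G_b)\leq\phi_0\Big(\frac{\lambda}{(\E G_b^a)^{1/a}}\Big).
\]
Since $(\E G_b^a)^{1/a}=b+O(1)$, we obtain $\phi\leq(1+C/b)\phi_0$, and hence the first bound. Next, $\E T^{-x}\geq b^{-x}$, so $\E Y^x\leq b^x\,\E G_b^{-x}\,\E G_a^x\lesssim N^x$. For $x=2$ the middle expression is bounded. Therefore $T/b\to1$ in probability, and $bY/T\ed bG_a/G_b$ implies $Y\Rightarrow G_a$.
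\end{proof}

It follows that $v=\sigma u$, where
\begin{equation}\label{sigma}
(1+\lambda)^{-2w}\leq\sigma(\lambda)\leq Cm(1+\lambda)^{-2w};
\end{equation}
we set $\sigma=m\phi_0^{m-1}$ where $u=0$. Also $|u|\leq C\min(1,\lambda^c)$, where now $c=\min(1,x_0)$. Thus
\[
\eps^2:=\int_0^\infty uv\,\frac{d\lambda}{\lambda}=\int_0^\infty\sigma u^2\,\frac{d\lambda}{\lambda}
\]
is finite and strictly positive. Introduce the Mellin transforms
\begin{align*}
U(s)&=\int_0^\infty\lambda^{-s-1}u\,d\lambda=\Gamma(-s)(\E Y^s-\E G_a^s),\\
W(s)&=\int_0^\infty\lambda^{s-1}v\,d\lambda=\Gamma(s)(\E T^{-s}-\E G_b^{-s}).
\end{align*}
The first integral converges for $-a<x<c$, and its right side continues it meromorphically to $-a<x<b$. The second converges for $0\leq x<b$. Put
\[
\alpha(s)=\Gamma(-s)\E G_a^s,\qquad\beta(s)=\Gamma(s)\E G_b^{-s}.
\]
Then \eqref{Q} reads $U=\alpha(1/Q-1)$ and $W=\beta(Q-1)$, so that
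\begin{equation}\label{alg}
U=-\frac{\alpha W}{\beta Q},\qquad UW=-\beta U-\alpha W .
\end{equation}
Apply Parseval's formula on a line with $0<x<c$, and move the line to $x=x_0$. This is allowed because $\Gamma(s)\Gamma(-s)$ decays exponentially. We get
\begin{equation}\label{pars}
\eps^2=\sum_{1\leq k<x_0}\frac{(-1)^k}{k!}(\E Y^k-\E G_a^k)W(k)+\frac1\pi\Re\int_0^\infty(UW)(x_0+i\tau)\,d\tau .
\end{equation}

By \eqref{sigma}, Plancherel's theorem and the Cauchy--Schwarz inequality,
\begin{align}
\int_{\mathbb{R}}|W(x+i\tau)|^2d\tau&\leq Cm\eps^2,&&0\leq x\leq w,\label{W2}\\
|W(s)|^2&\leq Cm\eps^2\,\frac{\Gamma(2x)\Gamma(2w-2x)}{\Gamma(2w)},&&0<x<w.\label{Wp}
\end{align}
The last fraction is at most $1/x+1/(w-x)$.

Let $\Psi(\tau)=(1+|\tau|/N)^{b-1}e^{-\pi|\tau|}$, and note that $-5\leq(\log\Psi)'\leq-2$ for $\tau>0$. For $0\leq x\leq b/2$, formula \eqref{stir} gives $|\beta(s)|\gtrsim\Psi(\tau)$. If in addition $|\tau|\geq1$ or $x=x_0$, it gives
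\begin{equation}\label{ab}
|\beta(s)|\approx\Psi(\tau),\qquad|\alpha(s)/\beta(s)|\lesssim(1+|\tau|/N)^{-2w}.
\end{equation}
Define $L\geq0$ by $\Psi(L)=\min(1,\eps)$. Passing to a subsequence, we may assume that $L/N$ is bounded or tends to infinity. In the latter case $\eps=\Psi(L)=e^{-\pi L+o(L)}$, and
\begin{equation}\label{near}
|Q(x_0+i\tau)-1|\lesssim\Psi(L)/\Psi(\tau).
\end{equation}
There is then a constant $K_0$ such that
\begin{equation}\label{half}
|Q(x_0+i\tau)-1|\leq1/2\quad\text{for }|\tau|\leq L-K_0N .
\end{equation}

\subsection{High frequencies}

The next lemma uses the positivity of the distribution of $Y$. Where the gamma density is negligible, a perturbation of it cannot oscillate in sign, so its size can be read from low frequencies.

\begin{lemma}\label{right}
If $L/N\to\infty$, then $|U(s)|\lesssim\eps\,(x-w)^{-1/2}$ for $w<x\leq b/2$ and $\tau\geq L$.
\end{lemma}

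\begin{proof}
Let $\nu$ be the distribution of $Y$ minus that of $G_a$, and put $F(s)=\int y^s\nu(dy)$. Fix $\eta\in(0,1/4)$ with $3\eta\leq r/(4b)$ along the sequence.

\emph{The tail of $\nu$.} For all real $\tau$,
\[
|F(x_0+i\tau)|\lesssim N^{x_0}\eps\, e^{5|\tau|}.
\]
For $|\tau|\leq L-K_0N$ this follows from $F=(1/Q-1)\E G_a^s$, \eqref{near} and \eqref{half}. For larger $|\tau|$ it follows from Lemma \ref{apriori}, since then $\eps e^{5|\tau|}\gtrsim1$. Let $\Lambda=(10L)^5$ and
\[
h(y)=\exp\big(-(\Lambda/y)^{1/4}\big)=\frac2\pi\int_{\mathbb{R}}\Gamma(4r+4i\tau)(y/\Lambda)^{r+i\tau}d\tau .
\]
By \eqref{stir}, $\int|\Gamma(4r+4i\tau)|e^{5|\tau|}d\tau\lesssim N^{4r}$. Since $x_0=2r$, we obtain
\[
\Big|\int(y/L)^rh(y)\,\nu(dy)\Big|\lesssim(N/L)^{6r}\eps\leq\eps .
\]
We have $h\leq e^{-10L}$ on $(0,10L]$, and $(y/L)^r\leq e^{y/4}$ for all $y>0$. Hence both $\E[(G_a/L)^rh(G_a)]$ and $\E[(G_a/L)^r;\,G_a>10L]$ are at most $e^{-4L}\leq\eps$. In particular, $\E[(Y/L)^rh(Y)]\lesssim\eps$.

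Choose a constant $\rho\geq10$ so large that $h\geq e^{-\pi\eta L}$ on $[R,\infty)$, where $R=\rho L$. The increasing function
\[
t(x)=\int_{y>R}(y/L)^x\,|\nu|(dy)
\]
then satisfies $t(r)\leq e^{-\pi(1-\eta)L+o(L)}$. By Lemma \ref{apriori}, $t(x_1)\leq e^{o(L)}$. Now $b/2=\theta r+(1-\theta)x_1$ with $\theta=(b-r)/(2b-3r)\geq\frac12+3\eta$, so H\"older's inequality gives
\begin{equation}\label{tail}
t(b/2)\leq\exp\big(-\pi(1-\eta)(\tfrac12+3\eta)L+o(L)\big).
\end{equation}

\emph{Continuation to the right.} Write $U=U_0+U_\infty$, splitting the integral at $\lambda=1$. For $x>w$, the Cauchy--Schwarz inequality and \eqref{sigma} give $|U_\infty(s)|\leq2^w\eps(x-w)^{-1/2}$. In the same way, $|U_0|\leq2^w\eps$ on the line $x=-1$. It suffices to carry the bound $|U_0|\lesssim\eps$ from this line to $x\leq b/2$.

For $x<0$ we have $U_0(s)=\int g_s(y)\nu(dy)$, where
\[
g_s(y)=\int_0^1\lambda^{-s-1}e^{-\lambda y}d\lambda=\sum_{k\geq0}\frac{(-y)^k}{k!\,(k-s)}=\Gamma(-s)y^s-\int_1^\infty\lambda^{-s-1}e^{-\lambda y}d\lambda .
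\]
Let $P_1$ and $P_2$ be the contributions of $y\leq R$ and $y>R$. The series continues $P_1$ to the upper half plane, with $|P_1|\leq2e^R$ for $\tau\geq1$. The last expression continues $P_2$ to $x<b$, $\tau>0$. For $-1\leq x\leq b/2$ and $\tau\geq(1-\eta)L$, it gives
\[
|P_2(s)|\leq|\Gamma(-s)|L^x\,t(b/2)+2e^{-R}\leq e^{-\pi(1-\eta)(1+3\eta)L+o(L)}+2e^{-R}\leq\eps,
\]
by \eqref{stir} and \eqref{tail}. Therefore $|P_1|\lesssim\eps$ on the ray $x=-1$, $\tau\geq(1-\eta)L$.

Given $\tau\geq L$, apply the two constants theorem to $P_1$ in the right half disc with center $-1+i\tau$ and radius $\eta L$. Seen from $x+i\tau$ with $-1<x\leq b/2$, the circular arc has harmonic measure $O(N/L)$. Since $\log(2e^R/\eps)=O(L)$, it follows that $|P_1(x+i\tau)|\lesssim\eps$.
\end{proof}

\begin{lemma}\label{high}
There is a constant $K_1$ such that
\[
\Big|\int_{K_1N}^\infty(UW)(x_0+i\tau)\,d\tau\Big|\leq\eps^2 .
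\]
\end{lemma}

\begin{proof}
In this proof, the constants implicit in $\lesssim$ do not depend on $K_1$, or on the constant $K_2$ introduced below.

If $L/N$ is bounded, then $\eps\gtrsim1$. On the line $x=x_0$ we have $|W|\lesssim\eps$, and $|U|\lesssim e^{-\pi|\tau|/2}$ by Lemma \ref{apriori} and \eqref{stir}. So any large $K_1$ will do.

Suppose that $L/N\to\infty$. By \eqref{alg}, \eqref{W2}, \eqref{ab} and \eqref{half}, the range $K_1N\leq\tau\leq L-K_0N$ contributes $\lesssim K_1^{-2w}\eps^2$. Fix $K_1$ so that this contribution is at most $\eps^2/2$.

\emph{A lower bound for $Q$.} In the strip $\Sigma=\{0<x<w\}$, the relation $Q=1+W/\beta$ gives
\[
\log|Q(s)|\leq CN+5|\tau-L|+|W(s)|^2/(m\eps^2).
\]
The right side is subharmonic, continuous up to the boundary, and of at most linear growth. So it is majorized by the Poisson integral $H\geq0$ of its boundary values. By \eqref{W2},
\[
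H(x_0+i\tau)\leq CN+5|\tau-L| .
\]
Since $Q$ has no zeros, $H_1=H-\log|Q|$ is a non-negative harmonic function in $\Sigma$, and $1/|Q|\leq e^{H_1}$. By \eqref{half}, $H_1=O(N)$ at $x_0+i(L-K_0N)$.

Fix $K_2>0$. The width of $\Sigma$ is comparable to $N$, so Harnack's inequality gives $H_1=O(N)$ on the vertical segment from that point to $x_0+i(L+(K_2+1)N)$. Moreover, there is a height
\[
L'\in[L+K_2N,\;L+(K_2+1)N]
\]
such that $H_1=O(N)$ on the whole horizontal segment $[x_0,w)+iL'$. To see this, rescale $\Sigma$ to width one and use the Poisson representation of $H_1$. The part of its boundary measure on the right edge within unit distance of the heights in question has mass $O(N)$. The rest contributes $O(N)$ on each horizontal segment, by comparison of Poisson kernels. The contribution of the first part is bounded by a constant times its Hardy--Littlewood maximal function, which is $O(N)$ at some height by the weak type inequality \cite[Chapter I]{Ga}.

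The constants in these $O(N)$ bounds depend on $K_2$. However, $|\alpha/\beta|\lesssim(L/N)^{-2w}$ for $\tau\geq L/2$, and this is smaller than $e^{-CN}$ for every $C$. Thus \eqref{alg} and \eqref{W2}--\eqref{ab} show that each of
\begin{gather*}
\int_{L-K_0N}^{L'}|UW|(x_0+i\tau)\,d\tau,\qquad
\int_{L'}^\infty|\alpha W|(x_0+i\tau)\,d\tau,\\
\int_{x_0}^w|\beta U|(x+iL')\,dx=\int_{x_0}^w|\alpha W/Q|(x+iL')\,dx
\end{gather*}
is $o(\eps^2)$.

\emph{The remaining ray.} Above height $L'$ we use $UW=-\beta U-\alpha W$, and only $\beta U$ is left to estimate. Move its ray of integration to the path which runs from $x_0+iL'$ to $b/2+iL'$ and then upward. The part with $x<w$ has just been treated. By Lemma \ref{right}, the rest contributes
\[
\lesssim\eps\,\Psi(L')\leq e^{-2K_2N}\eps^2 .
\]
Choose $K_2$ so that this contribution is at most $\eps^2/4$. The total is at most $(3/4+o(1))\eps^2$.
\end{proof}

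\subsection{Low frequencies}

Combining \eqref{alg}, \eqref{pars} and Lemma \ref{high}, we have
\begin{equation}\label{low}
\Big(1-\frac1\pi\Big)\eps^2\leq\sum_{1\leq k<x_0}\frac{\E G_a^k}{k!}\,\frac{W(k)^2}{\beta(k)Q(k)}+\int_0^{K_1N}\Big|\frac{\alpha W^2}{\beta Q}\Big|(x_0+i\tau)\,d\tau .
\end{equation}
We reach a contradiction by showing that the right side is $o(\eps^2)$.

\begin{proof}[Proof of Theorem \ref{gamma} in case (I)]
Here $x_0=b/4+O(1)$. The term $k=1$ vanishes because $Q(1)=1$. For $k\geq2$ we have $\beta(k)Q(k)=\Gamma(k)\E T^{-k}\geq\Gamma(k)b^{-k}$. By \eqref{Wp}, the $k$th term is at most $Cm\eps^2k^aq_k$, where
\[
q_k=\frac{b^k\,\Gamma(2k)\Gamma(2w-2k)}{\Gamma(k)\Gamma(2w)},\qquad
\frac{q_{k+1}}{q_k}=\frac{2b(2k+1)}{(2w-2k-1)(2w-2k-2)} .
\]
The ratio increases with $k$, so on any range of indices the maximum of $q_k$ is at an endpoint. For fixed $k$ we have $q_k=O(b^{-k})$, and at the last index $q_k=(e/4)^{b/4}e^{o(b)}$. Splitting the sum at a fixed index larger than $a+3$ shows that it is $O(\eps^2/b)$.

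For the integral we use the inequality $|\Gamma(x+i\tau)|^2\geq\Gamma(x)^2/\cosh\pi\tau$ for $x\geq1/2$, which follows from the product formula for $\Gamma$. Uniformly for $s=x_0+i\tau$ with $0\leq\tau\leq K_1N$,
\[
|\alpha(s)|=\frac{e^{o(b)}}{\cosh\pi\tau},\qquad
|\beta(s)|\geq\frac{(3^{3/4}/4)^be^{o(b)}}{\cosh\pi\tau},\qquad
|W(s)|^2\leq2^{-b}e^{o(b)}\eps^2 .
\]
The integrand is therefore at most $(16/27)^{b/4}e^{o(b)}\eps^2/|Q(s)|$, and it remains to show that $|Q(s)|=e^{o(b)}$ uniformly on this segment.

For real $x\in(0,b)$,
\[
Q(x)=\E\big[(\phi/\phi_0)^m(G_x/G_{b-x})\big].
\]
By Lemma \ref{apriori}, this is at most $C$, and $\phi/\phi_0\to1$ locally uniformly. For fixed $z\in(0,1/2)$, the ratio $G_{bz}/G_{b-bz}$ converges in probability to a constant, so $Q(bz)^{1/b}\to1$. For $0<x<b/2$ we also have
\[
|Q(s)|\leq Q(x)\,\Gamma(b-x)/|\Gamma(b-s)|\leq Ce^{\pi|\tau|/2}.
\]
As $Q$ has no zeros, the functions $Q(bz)^{1/b}$ are analytic and locally uniformly bounded in $0<\Re z<1/2$. By Vitali's theorem they converge to one locally uniformly, as required.
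\end{proof}

\begin{proof}[Proof of Theorem \ref{gamma} in case (II)]
Now $m$, $N$ and $x_0$ are fixed. By dominated convergence $\eps\to0$, so \eqref{Wp} shows that $Q\to1$ locally uniformly in $\Sigma$. By \eqref{Wp} again, it is enough to prove that $W(s)/\eps\to0$ for each $s\in\Sigma$.

The functions $u/\eps$ are bounded in $\mathcal H=L^2\big((1+\lambda)^{-2w}d\lambda/\lambda\big)$. Pass to a subsequence along which they converge weakly to $u_*$. For $k\geq1$,
\[
\E\Big(\frac{Y}{Y+T}\Big)^k=\frac{(-1)^k}{\Gamma(k)}\int_0^\infty\lambda^{k-1}\phi^{(k)}\phi^m\,d\lambda,
\]
and by \eqref{hyp} this is unchanged when $\phi$ is replaced by $\phi_0$. Subtracting and integrating by parts gives
\begin{equation}\label{mom}
\int_0^\infty u\,\Big[(\lambda^{k-1}\phi_0^m)^{(k)}+(-1)^k\lambda^{k-1}\phi^{(k)}\sigma\Big]d\lambda=0 .
\end{equation}
There are no boundary terms, because $\lambda^ju^{(j)}(\lambda)$ vanishes at $0$ and at $\infty$ for each $j\geq0$.

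Since $\phi^{(k)}\to\phi_0^{(k)}$ and $\sigma\to m\phi_0^{m-1}$, the bracket in \eqref{mom} converges pointwise to
\[
(1+\lambda)^{-b-1}\,p_k\big(\lambda/(1+\lambda)\big),
\]
where $p_k$ is a polynomial of degree at most $k-1$. By Leibniz's rule, its coefficient of degree $k-1$ is
\[
(-1)^kb(b+1)\cdots(b+k-1)+ma(a+1)\cdots(a+k-1).
\]
This is nonzero for $k\geq2$, because $b=ma>a$.

We have $\lambda^k|\phi^{(k)}(\lambda)|=\E(\lambda Y)^ke^{-\lambda Y}\leq C_k\min(1,\lambda^c)$. Hence the bracket, multiplied by $\lambda(1+\lambda)^{2w}$, converges in the norm of $\mathcal H$ by dominated convergence. Divide \eqref{norm} and \eqref{mom} by $\eps$ and take limits. We find that the finite signed measure $u_*(\lambda)(1+\lambda)^{-b-1}d\lambda$ annihilates every polynomial in $\lambda/(1+\lambda)$. So $u_*=0$.

Finally, $W(s)/\eps$ is the pairing in $\mathcal H$ of $u/\eps$ with $\lambda^s\sigma(\lambda)(1+\lambda)^{2w}$, which converges in norm for $s\in\Sigma$. Therefore $W(s)/\eps\to0$.
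\end{proof}

\subsection{Discussion}

The hypothesis of Theorem \ref{gamma} cannot be reduced to finitely many moments of the ratio. Let $m\geq2$ be an integer, and add to the density of $G_a$ a small smooth function $f$ with integral zero and compact support in $(0,\infty)$. By the calculation leading to \eqref{mom}, the first order change in the $k$th moment of $Y/(Y+T)$ is
\[
\frac1{\Gamma(k)}\int_0^\infty f(y)\int_0^\infty e^{-\lambda y}(1+\lambda)^{-b-1}p_k\Big(\frac{\lambda}{1+\lambda}\Big)\,d\lambda\,dy .
\]
For $k=2,\dots,\ell$ these functionals of $f$ are linearly independent, since the $p_k$ have distinct degrees and the Laplace transform of a nonzero integrable function is not constant. The first moment is always $1/(m+1)$. The implicit function theorem therefore gives non-gamma distributions, arbitrarily close to that of $G_a$, for which the first $\ell$ moments in \eqref{hyp} are correct. Taking $a=1/2$, the same is true of Item 3 of Theorem \ref{main}.

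Our use of large $n$ is related to Poincar\'e's observation, discussed in \cite{PR}, that $\sqrt n\,V_n$ is asymptotically normal. Together with the law of large numbers, it shows that a distribution satisfying Item 3 is approximately Gaussian; this is the convergence in Lemma \ref{apriori}. The rest of the proof shows that, from some dimension on, there is no error at all. Since the local statement already holds for $n=3$, we expect that the restriction on the dimension can be removed, although we have not proved this.

\begin{conjecture}
Theorem \ref{main} holds with $n_0=3$.
\end{conjecture}

\end{document}
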